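# Subject-Specific Registration from Cross-Component Time Relations, With Minimax Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-component registration was designed to estimate time relations between the components of multivariate functional data while avoiding the separation of each subject's phase from its amplitude. We show that these relations can carry out that separation, provided they act on the subject's internal clock. No template, rank restriction or distributional model for the latent curves is used.

For $p$ mutually shifted components, each measured at $m$ equispaced times with Gaussian error, we find the minimax $\mathcal L^2$ rate for one subject's clock and latent curve at every vector of shifts. One estimator attains this rate without knowing the shifts. We assume known integer Sobolev smoothness $\beta\ge2$, that the earliest and latest components are known, and that the latent curve has a long enough monotone stretch and meets a slope condition that permits peaks. Two components do not allow uniformly consistent estimation. For typical shifts, the rate is $m^{-\beta/(2\beta+2)}$ with three components, $(\log m/m)^{\beta/(2\beta+1)}$ with four, and the ordinary regression rate $m^{-\beta/(2\beta+1)}$ with five or more.

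For an open dense set of nonlinear component warps, three components identify all clocks up to one common time change, whenever the latent curves are continuous with no flat stretch. For smooth latent curves and warps with slopes bounded away from zero, the ordinary sup-norm regression rate is then attained.

**KEY WORDS:** Amplitude and phase variation; Component processes; Diophantine approximation; Identifiability; Multivariate functional data; Time warping.

## 1. Introduction

When one child's growth curve differs from another's, the child may have grown differently, or may have passed through the same stages at a different pace. Separating these two explanations is the purpose of subject-specific registration (Marron et al., 2015). It cannot be done without restrictions, since a curve $Z\circ H$ can be written in this form with any clock $H$. The usual restriction is that the latent curves $Z$ of different subjects resemble each other. Chakraborty and Panaretos (2021) proved identifiability when they are multiples of one template, and gave counterexamples of rank two.

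Carroll, Müller and Kneip (2021) drew attention to a second kind of warping, which occurs between the components of one subject. Legs, for example, reach their growth spurt before the trunk does. They modeled the components as shifted copies of a subject-specific curve and estimated the shifts at the parametric rate. They left individual clocks unestimated and proposed nonlinear component warps for future study. The latent deformation model of Carroll and Müller (2023), studied further by Arribas-Gil and López-Pintado (2026), includes both nonlinear component warps and individual clocks. However, it returns to a single template for all subjects.

We show that the template can be dropped. If one component trails another by a fixed amount of internal time, then the observed delay is long when the subject's clock runs slowly and short when it runs fast. The delay does not depend on the shape of the latent curve. Our main result determines how accurately the clock can be recovered from such delays in noisy data. Under smoothness and slope conditions, it gives upper and lower bounds that agree up to constants for every shift vector and every number of measurements. For generic nonlinear component warps we prove identifiability, and we obtain the optimal rate when the latent curves are monotone.

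The noiseless shift problem leads to simultaneous Abel equations, whose uniqueness theory is classical (e.g., Zdun, 1989). The same equation, with the ambiguity left by two copies of a signal, occurs in camera calibration (Grossberg and Nayar, 2003). Small divisors like those in our rates appear in boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006; Pensky and Sapatinas, 2011). That problem is linear, with a known operator that is diagonal in a known basis. In ours the basis depends on the unknown clock, the divisors depend on the unknown shifts, and the signal passes through an unknown curve.

Section 2 introduces the shift model and Section 3 its estimator. Section 4 treats nonlinear component warps. The theorems are stated in Section 5 and their limitations are discussed in Section 6. All proofs are in the Appendix.

## 2. A Shift-Warping Model with Subject-Specific Clocks

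For subject $i$ and component $j$, let
$$X_{ij}(t)=Z_i\{H_i(t)-\theta_j\},\qquad j=1,\dots,p,\quad t\in[0,1].\tag{1}$$
Here $Z_i$ is the latent curve and the increasing function $H_i$ is the clock. The model of Carroll et al. (2021) is the case of affine clocks with a common slope. As in that model, differences of scale between components are taken to have been removed. As in Carroll and Müller (2023), the component effect acts on internal time.

Label the components so that the first is the earliest and the last is the latest, and suppose these two are not simultaneous. We fix the unit and origin of internal time by
$$\theta_1=0,\qquad\theta_p=1,\qquad\int_0^1H_i(t)\,dt=0.$$
The shifts $\theta_2,\dots,\theta_{p-1}\in[0,1]$ are unknown. No relation between subjects is needed, so we consider one subject and drop the index $i$. The data are
$$Y_{jl}=X_j(t_l)+e_{jl},\qquad t_l=l/m,\quad l=1,\dots,m,\tag{2}$$
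with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma>0$.

To see what can be learned, let $T_j(t)$ be the time at which component $j$ reaches the stage that component 1 reached at time $t$. Then
$$H\{T_j(t)\}=H(t)+\theta_j.$$
The equation for $j=p$ determines $H$ up to replacing it by $H+v\circ H$, where $v$ has period one. The other equations see the $k$th harmonic of $v$ only to the extent that some $k\theta_j$ differs from an integer.

## 3. Registration Under Shift Warping

### 3.1 Resolution of a Shift Vector

Put $b_0=1$ and $b_k=\max_j\operatorname{dist}(k\theta_j,\mathbb Z)$ for $k\ge1$. With $1/0=\infty$, define
$$S_N(\theta)=\sum_{k=0}^{N-1}b_k^{-2},\qquad N_m(\theta)=\max\{N\in\mathbb N:N^{2\beta}S_N(\theta)\le m\},\qquad r_m(\theta)=N_m(\theta)^{-\beta},\tag{3}$$
where $\beta$ is the smoothness of $Z$ and $H$. One may think of $N_m(\theta)\ge1$ as the number of harmonics that the data resolve.

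### 3.2 Estimation

Write $\eta=(Z,H,\theta)$, let $X^\eta$ denote the curves in (1), and put $\phi_k(x)=\exp(-2\pi\sqrt{-1}\,kx)$. For a $p\times m$ array $y$, let
$$D_k(y;H)=\max_{j\le p}\ \max_{l'\le m}\Big|\frac1m\sum_{l\le l'}y_{jl}\,\phi_k\{H(t_l)\}\Big|.$$
The quantity $D_0(y)$ does not depend on $H$. We judge a candidate $\eta$ by the oscillating partial sums of its residuals, read on its own clock and weighted according to its own shifts:
$$Q(\eta)=D_0(Y-X^\eta)+\Big\{\frac1{S_N(\theta)}\sum_{k=0}^{N-1}b_k^{-2}D_k^2(Y-X^\eta;H)\Big\}^{1/2},\qquad N=N_m(\theta).$$
Fitting by partial sums of residuals is in the spirit of Nemirovskii (1985).

The estimator $\hat\eta=(\hat Z,\hat H,\hat\theta)$ is an element of the parameter set $\mathcal P$ of Section 5 that satisfies
$$Q(\hat\eta)\le\inf_{\mathcal P}Q+m^{-1/2}.\tag{4}$$
The criterion is continuous in the uniform norm on each of the finitely many sets where $N_m(\theta)$ is constant. Hence $\hat\eta$ can be chosen measurably from a fixed countable set.

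## 4. General Cross-Component Warping

For nonlinear time relations we consider $n\ge2$ subjects and the model
$$X_{ij}=A_{ij}\,Z_i\circ\Psi_j\circ H_i,\qquad A_{ij}>0,\quad\|Z_i\|_\infty=1.\tag{5}$$
Here the $Z_i$ are continuous, and the $\Psi_j$ and $H_i$ are unknown increasing $C^2$ diffeomorphisms of $[0,1]$. This is the latent deformation model with its template replaced by a separate curve for each subject. Absorbing $\Psi_1$ into the $Z_i$, we take $\Psi_1=\mathrm{id}$.

For any increasing diffeomorphism $g$, the curves are unchanged by the common time change
$$(Z_i,\Psi_j,H_i)\mapsto(Z_i\circ g^{-1},\ g\circ\Psi_j\circ g^{-1},\ g\circ H_i).\tag{6}$$
The natural targets are therefore the pairwise warps $H_{i'}^{-1}\circ H_i$ of Tang and Müller (2008). Under the standardization $n^{-1}\sum_iH_i^{-1}=\mathrm{id}$, their average over $i'$ is $H_i$ itself.

Suppose each subject is observed as in (2), with independent errors. Let $\bar X_{ij}$ be a local polynomial smoother of degree $\beta-1$ with bandwidth $h_m=(\log m/m)^{1/(2\beta+1)}$. We estimate all elements of (5) by minimizing $\max_{i,j}\|\bar X_{ij}-X_{ij}\|_\infty$, to within $1/m$, over the set $\mathcal Q$ defined in Section 5.

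## 5. Theoretical Results

Fix an integer $\beta\ge2$, a subinterval $\mathcal I=[t_-,t_+]\subset[0,1]$, and a constant $K\ge2\lceil3/|\mathcal I|\rceil$. For model (1), let $\mathcal P$ consist of all $(Z,H,\theta)$ that are normalized as in Section 2 and satisfy the following assumptions.

**(A1)** $K^{-1}\le H'\le K$ and $\|H^{(\beta)}\|_{\mathcal L^2}\le K$. The curve $Z$ is defined on $[-K-1,K]$, with $|Z(0)|\le K$, $|Z'|\le K$ and $\|Z^{(\beta)}\|_{\mathcal L^2}\le K$.

**(A2)** $H(t_+)-H(t_-)\ge2$, and $|Z'|\ge K^{-1}$ on $[H(t_-)-1,H(t_+)]$.

**(A3)** For every $t$, the inequality $|Z'\{H(t)-\theta_j\}|\ge K^{-1}$ holds for some $j$ with $\theta_j\ge K^{-1}$, and for some $j$ with $\theta_j\le1-K^{-1}$.

Assumption (A2) asks that all components be monotone during a period twice as long as the largest lag. Assumption (A3) is automatic for monotone curves with $|Z'|\ge K^{-1}$. It also permits peaks, as in growth velocities. For three or more distinct shifts, it holds with large $K$ if no two zeros of $Z'$ are separated by a difference of shifts.

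Let $\mathcal P(\theta)$ be the part of $\mathcal P$ with shift vector $\theta$. Errors in $H$ are measured in $\mathcal L^2[0,1]$, errors in $Z$ in $\mathcal L^2[H(0)-1,H(1)]$, and errors in $\theta$ in the maximum norm.

**Theorem 1.** *Consider (1)–(2) with $p\ge2$, under (A1)–(A3). There are constants $c,C>0$, depending only on $p,\beta,K,\mathcal I,\sigma$, such that the following hold for every $m\ge1$ and every $\theta$.*

*(a) The estimator (4) satisfies, uniformly over $\mathcal P(\theta)$,*
$$E\big(\|\hat H-H\|^2+\|\hat Z-Z\|^2\big)\le C\,r_m(\theta)^2,\qquad E|\hat\theta-\theta|^2\le C/m.$$

*(b) All estimators $\check H,\check Z$, including those that use $\theta$, satisfy*
$$\sup_{\mathcal P(\theta)}E\|\check H-H\|^2\ge c\,r_m(\theta)^2,\qquad\sup_{\mathcal P(\theta)}E\|\check Z-Z\|^2\ge c\,r_m(\theta)^2.$$

*(c) Every element of $\mathcal P(\theta)$ is determined within $\mathcal P$ by its noiseless curves if and only if some $\theta_j$ is irrational.*

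Parts (a) and (b) involve no arithmetic condition. If the shifts are rational with least common denominator $q$, then $r_m(\theta)$ decreases to $q^{-\beta}$, which is small unless $q$ is small. For $p=2$ one has $r_m(\theta)=1$ for all $m$.

If the pairs $(Z_i,H_i)$ are drawn independently from a law on $\mathcal P(\theta)$, part (a) implies that the sample mean and covariance operator of the $\hat H_i$ have error $O_p\{n^{-1/2}+r_m(\theta)\}$. The amplitude may have infinite rank and may depend on the clock in any way.

The next result evaluates the rate. For $m\ge2$, put
$$R_m=\begin{cases}m^{-\beta/(2\beta+2)},&p=3,\\ (\log m/m)^{\beta/(2\beta+1)},&p=4,\\ m^{-\beta/(2\beta+1)},&p\ge5.\end{cases}$$
Measure refers to Lebesgue measure for $(\theta_2,\dots,\theta_{p-1})\in[0,1]^{p-2}$.

**Theorem 2.** *Let $p\ge3$. Constants may depend on $p$ and $\beta$.*

*(a) For every $\theta$ and $m$, $r_m(\theta)\ge cR_m$.*

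*(b) For every $\gamma\in(0,1)$ and every $m$, $r_m(\theta)\le C_\gamma R_m$ outside a set of measure at most $\gamma$. This set may depend on $m$.*

*(c) If the shifts are badly approximable, meaning that $\inf_{k\ge1}k^{1/(p-2)}b_k>0$, then $r_m(\theta)\le C_\theta R_m$ for all $m$. When $p\ge5$, this bound holds for almost every $\theta$.*

Thus, with five components and almost any shifts, the clock can be estimated at the same rate as if it had been measured directly.

We turn to model (5) with $p\ge3$. Let $\Gamma$ be the group of all finite compositions of $\Psi_2,\Psi_3$ and their inverses. We use two assumptions on the component warps.

**(P1)** $\Psi_2'(0)\ne1$ and $\Psi_2'(1)\ne1$. The maps $\Psi_2,\Psi_3$ have no common fixed point in $(0,1)$, and they do not commute.

**(P2)** For each $x\in[0,1]$ there is $w\in\Gamma$ with $w'(x)>1$.

Let $\mathcal Q$ be the set of parameters in (5) for which $K^{-1}\le A_{ij}\le K$ and each of $Z_i,H_i,\Psi_j$ is $C^\beta$, with derivatives of orders $1,\dots,\beta$ bounded by $K$ and first derivative at least $K^{-1}$ in absolute value. Write $\mathcal Q(\Psi)$ for the part with given component warps.

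**Theorem 3.** *Consider (5) with $p\ge3$.*

*(a) Assumptions (P1)–(P2) hold on an open dense set of pairs $(\Psi_2,\Psi_3)$ in the $C^\beta$ topology. Assumption (P2) follows from (P1) if $\log\Psi_3'(0)/\log\Psi_2'(0)$ is irrational.*

*(b) Under (P1), if no $Z_i$ is constant on an interval, the noiseless curves determine all elements of (5) up to one time change (6).*

*(c) Under (P1)–(P2), if $\mathcal Q(\Psi)$ is nonempty, then for all large $m$ and $2\le n\le m$ the estimator of Section 4 satisfies*
$$\sup_{\mathcal Q(\Psi)}E\max_{i,i'}\big\|\hat H_{i'}^{-1}\circ\hat H_i-H_{i'}^{-1}\circ H_i\big\|_\infty\le C_\Psi\Big(\frac{\log m}m\Big)^{\beta/(2\beta+1)}.$$
*No estimator has a faster rate, even if $\Psi$ is known.*

Three components are necessary here. If $p=2$ and $\Psi_2\ne\mathrm{id}$, replacing $(Z_1,H_1)$ by $(Z_1\circ\Psi_2^{-1},\Psi_2\circ H_1)$ changes the pairwise warps but not the curves. If $\Psi_2=\mathrm{id}$, any warp can be used in this way.

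## 6. Concluding Remarks

In both models, the assumption that subjects resemble one another is replaced by the assumption that a subject's components are copies of one curve on one clock. Shifts, although the simplest time relation, are not the most informative. They commute, and five components are needed to reach the regression rate. For monotone curves, generic nonlinear warps reach it with three.

Theorem 1(a) tolerates some misspecification. Suppose that (2) contains extra terms $U_{jl}$ with $\max_jm^{-1}\sum_l|U_{jl}|\le\varepsilon$, for a known $\varepsilon\in[m^{-1/2},1]$. These could come from imperfect removal of scale differences. Since $D_k(U;H)\le\varepsilon$, the same proof applies with $m$ replaced by $\varepsilon^{-2}$ in (3), (4) and the bounds.

There are also limitations. The estimators use $\beta$ and $K$, the first also uses $\mathcal I$, and we do not claim that either can be computed efficiently. Their numerical performance has not been studied. For nonlinear warps and latent curves with peaks, we have proved identifiability but no rate.

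## Appendix: Proofs

Constants $c,C$ may change from line to line. In Sections A.1–A.3 they depend only on $p,\beta,K,\mathcal I,\sigma$.

### A.1 A Stability Inequality

Assumption (A1) bounds $Z$ and $H$ in the Sobolev space $W^\beta$, and so bounds their derivatives of order less than $\beta$ uniformly. By the chain rule, the same holds for $H^{-1}$ and for the compositions below.

For a function $f$ on an interval, let $[f]_k$ be the supremum of $|\int_{J'}f\phi_k|$ over subintervals $J'$. This seminorm is unchanged by translating $f$. With $V$ denoting total variation, integration by parts gives
$$[wf]_k\le\{\|w\|_\infty+V(w)\}\,[f]_k.\tag{7}$$

**Lemma 1.** *Let $\eta,\tilde\eta\in\mathcal P$ have curves $X,\tilde X$, and put*
$$d_k=\max_j\sup_t\Big|\int_0^t(\tilde X_j-X_j)(s)\,\phi_k\{H(s)\}\,ds\Big|.$$
*Then $|\tilde\theta-\theta|\le Cd_0$. Moreover, for each $M\ge1$ with $S_M(\theta)<\infty$,*
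$$\|\tilde H-H\|+\|\tilde Z-Z\|\le C\delta,\qquad\delta=M^{-\beta}+\Big(\sum_{k=0}^{M-1}d_k^2/b_k^2\Big)^{1/2},$$
*where the $b_k$ are those of $\theta$.*

*Proof.* On $J=[H(0),H(1)]$, whose length lies in $[2,K]$, define
$$g=\tilde H\circ H^{-1},\qquad v=g-\mathrm{id},\qquad f_j=(\tilde X_j-X_j)\circ H^{-1}.$$
These functions are bounded in $W^\beta(J)$. A change of variable and (7) give $[f_j]_k\le Cd_k$. By definition,
$$\tilde Z\{g(x)-\tilde\theta_j\}=Z(x-\theta_j)+f_j(x),\qquad x\in J.\tag{8}$$

*Step 1: the curves.* Fix an integer $P\ge K+2$. By higher-order reflection and a cutoff, $f=f_j$ has a $P$-periodic extension $\sum_\nu\gamma_\nu\phi_{\nu/P}$ with $\mathcal L^2$ norm at most $C\|f\|$ and $W^\beta$ norm at most $C$. The terms with $|\nu|\ge PM$ have total norm at most $CM^{-\beta}$.

For the remaining terms, write $|\nu|/P=k+s$ with an integer $0\le k<M$ and $0\le s<1$. Since $f$ is real, (7) gives $|\int_Jf\phi_{\nu/P}|\le Cd_k$. Integrating $f$ against its extension and using Cauchy–Schwarz,
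$$\|f\|^2\le C\|f\|\Big\{\Big(\sum_{k<M}d_k^2\Big)^{1/2}+M^{-\beta}\Big\}.$$
As $b_k\le1$, we obtain $\|f_j\|\le C\delta$.

*Step 2: the clock on the monotone stretch.* Put
$$\Delta_j(x)=v(x+\theta_j)-v(x)-(\tilde\theta_j-\theta_j),$$
so that $g(x)+\Delta_j(x)=g(x+\theta_j)-\tilde\theta_j$. Applying (8) to components $j$ and 1 eliminates $Z$:
$$\tilde Z\{g(x)+\Delta_j(x)\}-\tilde Z\{g(x)\}=f_j(x+\theta_j)-f_1(x).\tag{9}$$
The left side equals $q_j(x)\Delta_j(x)$, where $q_j=\int_0^1\tilde Z'(g+s\Delta_j)\,ds$.

Let $x_0=H(t_-)$ and $J_0=[x_0,x_0+1]$. For $x\in J_0$, both arguments of $\tilde Z$ in (9) lie in $[\tilde H(t_-)-1,\tilde H(t_+)]$, so $|q_j|\ge1/K$ by (A2). Each $g+s\Delta_j$ is a convex combination of increasing functions, so $V(q_j)\le V(\tilde Z')\le C$. By (7) and Step 1, on $J_0$ we have
$$[\Delta_j]_k\le Cd_k,\qquad\|\Delta_j\|\le C\delta.\tag{10}$$

Let $c_k=\int_{J_0}v\phi_k$ for integers $k\ge0$. Since $\Delta_p(x)=v(x+1)-v(x)$, a change of variable yields
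$$\{\phi_k(-\theta_j)-1\}c_k-(\tilde\theta_j-\theta_j)1_{\{k=0\}}=\int_{J_0}\Delta_j\phi_k-\phi_k(-\theta_j)\int_{x_0}^{x_0+\theta_j}\Delta_p\phi_k.$$
The right side has modulus at most $Cd_k$. Taking $k=0$ proves $|\tilde\theta-\theta|\le Cd_0$. For $1\le k<M$, we have $\max_j|\phi_k(-\theta_j)-1|\ge4b_k$, and hence $|c_k|\le Cd_k/b_k$.

Let $\chi$ be a smooth cutoff of fixed shape on $J_0$, equal to 1 near $x_0$ and to 0 near $x_0+1$. The function $u=v+\chi\Delta_p$ equals $v(\cdot+1)$ near $x_0$ and $v$ near $x_0+1$. Its periodic extension is therefore bounded in $W^\beta$. By (7) and (10), its Fourier coefficients of order $\pm k$ are at most $Cd_k/b_k$ in modulus for $1\le k<M$.

Let $\bar u$ be the mean of $u$. Parseval's identity gives $\|u-\bar u\|\le C\delta$. By (10), the function $w=v-\bar u$ satisfies $\|w\|_{\mathcal L^2(J_0)}\le C\delta$.

*Step 3: the rest of the clock.* We may assume that $\delta$ is below a small constant, since otherwise the claim follows from boundedness. Choose a constant $\gamma>0$ such that $\tilde Z'$ changes by at most $1/(2K)$ over distances at most $\gamma$. Since $w$ has a bounded Lipschitz constant, an $\mathcal L^2$ bound $C\delta$ on an interval of length at least one implies $|w|\le C\delta^{2/3}$ there. In particular, $|w|<\gamma/3$ on $J_0$.

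Let $x^*$ be the largest point of $J$ such that $|w|\le\gamma/3$ on $[x_0,x^*]$. For $x\in[x_0+1,x^*]$, assumption (A3) for $\tilde\eta$ provides $j$ with $\tilde\theta_j\ge1/K$ and $|\tilde Z'\{g(x)-\tilde\theta_j\}|\ge1/K$. Because $|\tilde\theta-\theta|\le C\delta$, we have $\theta_j\ge1/(2K)$ and $|\Delta_j(x-\theta_j)|\le\gamma$. The mean value theorem, applied to (9) at $x-\theta_j$, gives
$$|w(x)|\le\sum_{j:\,\theta_j\ge1/(2K)}\big\{|w(x-\theta_j)|+2K|f_j(x)|+2K|f_1(x-\theta_j)|+C\delta\big\}.$$
Thus $\Omega(y)=\|w\|_{\mathcal L^2[x_0,y]}$ satisfies
$$\Omega(y)\le p\,\Omega\{y-1/(2K)\}+C\delta,\qquad x_0+1\le y\le x^*.$$
At most $\lceil2K^2\rceil$ iterations give $\Omega(x^*)\le C\delta$. Hence $|w(x^*)|<\gamma/3$, which forces $x^*=H(1)$.

To the left of $x_0$, choose $j$ by the second half of (A3) and put $x'=x+1-\theta_j$. Then $x+1/(2K)\le x'\le x_0+1$, and (8) gives
$$\tilde Z\{g(x)-\tilde\theta_j\}-\tilde Z\{g(x')-1\}=f_j(x)-f_p(x').$$
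The two arguments differ by $w(x)-w(x')-(\tilde\theta_j-\theta_j)$, so the same iteration applies. Therefore $\|w\|_{\mathcal L^2(J)}\le C\delta$.

Since $\tilde H-H$ has mean zero, $\|\tilde H-H\|\le\|\tilde H-H-\bar u\|\le C\delta$, and so $\|v\|\le C\delta$. Finally, for $j=1$ and $j=p$, (8) gives
$$|(\tilde Z-Z)(x-\theta_j)|\le|f_j(x)|+K|v(x)|.$$
The intervals $J$ and $J-1$ cover $[H(0)-1,H(1)]$, so $\|\tilde Z-Z\|\le C\delta$. ∎

### A.2 Proof of Theorem 1(a)

Let $\eta$ be the true parameter. Write $\varepsilon=m^{-1/2}$, $N=N_m(\theta)$, $r=N^{-\beta}$ and $\xi=1+Q(\eta)/\varepsilon$. Doob's inequality gives $ED_k^4(e;H)\le C\varepsilon^4$ for every $k$. The weights in $Q$ sum to one, so Minkowski's inequality gives $E\xi^4\le C$. By (4), both $Q(\eta)$ and $Q(\hat\eta)$ are at most $\xi\varepsilon$.

We apply Lemma 1 with $\tilde\eta=\hat\eta$. The integrand defining $d_k$ is bounded and has variation at most $C(1+k)$. Since $N\le m^{1/2}$, comparison with Riemann sums gives
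$$d_k\le D_k(\hat X-X;H)+C\varepsilon,\qquad0\le k<N.\tag{11}$$
In particular $d_0\le C\xi\varepsilon$. Hence $|\hat\theta-\theta|\le C_1\xi\varepsilon$ for a constant $C_1$, which proves the bound for the shifts.

It remains to show that $\rho=\|\hat H-H\|+\|\hat Z-Z\|$ is at most $C\xi^2r$. If $N^{\beta-1}\le2C_1\xi$, then $r\ge N^{-2(\beta-1)}\ge(2C_1\xi)^{-2}$, and the claim holds because $\rho$ is bounded. So assume $N^{\beta-1}>2C_1\xi$.

*Comparing the weights.* Hats denote quantities computed from $\hat\theta$. For $1\le k<N$, (3) implies $b_k\ge\varepsilon N^\beta$. Therefore
$$|\hat b_k-b_k|\le kC_1\xi\varepsilon\le b_k/2.$$
It follows that $\hat S_N\le4S_N$, and then from (3) that $\hat N\ge\max(1,\lfloor N/2\rfloor)\ge N/3$. Put $M=\min(N,\hat N)$. The bounds on $Q(\eta)$ and $Q(\hat\eta)$ yield
$$\begin{aligned}\sum_{k<M}b_k^{-2}D_k^2(Y-X;H)&\le\xi^2\varepsilon^2S_N\le\xi^2r^2,\\ \sum_{k<M}b_k^{-2}D_k^2(Y-\hat X;\hat H)&\le4\xi^2\varepsilon^2\hat S_{\hat N}\le C\xi^2r^2.\end{aligned}\tag{12}$$

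*Comparing the clocks.* Summation by parts gives
$$D_k(y;H)\le\big(1+2\pi k\|\hat H'-H'\|_{\mathcal L^1}\big)D_k(y;\hat H).$$
Interpolation between $\mathcal L^2$ and $W^2$ gives $\|\hat H'-H'\|_{\mathcal L^1}\le C\rho^{1/2}$. Combine these bounds with (11), (12), the inequality $\varepsilon^2S_M\le r^2$, and Lemma 1. Since $N\le r^{-1/2}$, we obtain
$$\rho\le C\xi r(1+N\rho^{1/2})\le C\xi(r+r^{1/2}\rho^{1/2}).$$
Hence $\rho\le C\xi^2r$, and $E\rho^2\le Cr^2$. ∎

### A.3 Proof of Theorem 1(b) and (c)

Keep $N$ and $\varepsilon$ as above. By the maximality of $N$,
$$m<(N+1)^{2\beta}S_{N+1}\le2(2N)^{2\beta}\sum_{k=1}^Nb_k^{-2}.$$
We can therefore choose $a_1,\dots,a_N\ge0$ with
$$a_kb_k\le\varepsilon,\qquad\sum_ka_k^2=\tfrac12(2N)^{-2\beta}.$$
Let $L=\lceil3/|\mathcal I|\rceil$ and let $\kappa>0$ be a small constant. For $\omega\in[0,1]^N$, put
$$v_\omega(x)=\kappa\sum_{k=1}^N\omega_ka_k\sin(2\pi kx),\qquad g_\omega=\mathrm{id}+v_\omega,$$
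$$Z_\omega=g_\omega^{-1},\qquad H_\omega(t)=g_\omega\{L(t-\tfrac12)\}.$$
The periodic functions $v_\omega$ and $g_\omega^{-1}-\mathrm{id}$ have $W^\beta$ norm at most $C\kappa$. For small $\kappa$ we have $|v_\omega'|\le1/3$, and (A1)–(A3) hold. Also $\int H_\omega=0$, because $g_\omega$ is odd. Thus all these parameters belong to $\mathcal P(\theta)$.

At $x=L(t-\frac12)$, the $j$th curve equals $G_j(x)=g_\omega^{-1}\{g_\omega(x)-\theta_j\}$. We have
$$g_\omega\{G_j(x)\}-g_\omega(x-\theta_j)=v_\omega(x)-v_\omega(x-\theta_j).$$
Consequently $|G_j(x)-x+\theta_j|\le C\sum_ka_kb_k\le CN\varepsilon$. Implicit differentiation now gives
$$\Big|\frac{\partial G_j(x)}{\partial\omega_k}\Big|=\frac{\kappa a_k\,|\sin(2\pi kx)-\sin\{2\pi kG_j(x)\}|}{g_\omega'\{G_j(x)\}}\le C\kappa a_k(b_k+kN\varepsilon)\le C\kappa\varepsilon.$$
The last step uses $a_kkN\le N^{2-\beta}\le1$. Hence the data laws at adjacent vertices of $\{0,1\}^N$ have Kullback–Leibler divergence at most $C\kappa^2$. For small $\kappa$, their total variation distance is at most $1/2$.

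For two vertices $\omega,\omega'$,
$$\|H_\omega-H_{\omega'}\|^2=\tfrac12\kappa^2\sum_ka_k^2|\omega_k-\omega_k'|.$$
The interval on which $Z_\omega$ is assessed is $[-L/2-1,L/2]$ for every $\omega$, and it contains $[0,1]$. Each $g_\omega$ maps $[0,1]$ onto itself, and
$$|(Z_\omega-Z_{\omega'})\circ g_{\omega'}|\ge\tfrac34|v_\omega-v_{\omega'}|.$$
Thus $\|Z_\omega-Z_{\omega'}\|\ge c\|H_\omega-H_{\omega'}\|$.

We finish by Assouad's argument (Tsybakov, 2009, Section 2.7). Replacing an estimator by the nearest vertex at most doubles its error. Under the uniform prior, each coordinate is misclassified with probability at least $1/4$. Both risks are therefore at least $c\sum_ka_k^2\ge cr_m(\theta)^2$. This proves (b).

For (c), suppose some $\theta_j$ is irrational. Then every $S_M$ is finite, and we apply Lemma 1 with all $d_k=0$ and $M\to\infty$. If instead all shifts are multiples of $1/q$, take $g(x)=x+\kappa q^{-\beta}\sin(2\pi qx)$ in the construction above. It gives the same curves as $g=\mathrm{id}$. ∎

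### A.4 Proof of Theorem 2

Put $d=p-2$ and $\alpha=(\theta_2,\dots,\theta_{p-1})$. Let $s(N)$ equal $N^2$ if $d=1$, $N(1+\log N)$ if $d=2$, and $N$ if $d\ge3$. The integer $N^*=\lceil R_m^{-1/\beta}\rceil$ satisfies $(N^*)^{2\beta}s(N^*)\asymp m$. By (3), part (a) follows from $S_N\ge cs(N)$ for all $N$, and the upper bounds follow from $S_{N^*}\le Cs(N^*)$.

Let $b_{(1)}\le\dots\le b_{(N-1)}$ be the ordered values of $b_1,\dots,b_{N-1}$. Note that $1+\sum_{1\le\ell<N}(N/\ell)^{2/d}\asymp s(N)$.

(a) Divide $[0,1)^d$ into $B^d$ equal cubes, where $B=\lfloor\{N/(\ell+1)\}^{1/d}\rfloor$. One cube contains at least $\ell+1$ of the points $k\alpha\bmod1$, $0\le k<N$. Subtracting the smallest of their indices from the others shows that $b_{(\ell)}\le1/B\le4(\ell/N)^{1/d}$. Thus $S_N\ge cs(N)$.

(b) For uniform $\alpha$ and $k\ge1$, we have $P(b_k\le y)=(2y)^d$ on $[0,1/2]$. Define $y_0$ by $(2y_0)^d=\gamma/(2N)$. With probability at least $1-\gamma/2$, all $b_k$ with $k<N$ exceed $y_0$. Moreover,
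$$E\big(b_k^{-2}1_{\{b_k>y_0\}}\big)=d\,2^d\int_{y_0}^{1/2}y^{d-3}\,dy\le C_\gamma s(N)/N.$$
Markov's inequality gives $S_N\le C_\gamma s(N)$ with probability at least $1-\gamma$.

(c) Constants now depend on $\alpha$. If $\alpha$ is badly approximable, the points $k\alpha$, $0\le k<N$, are $cN^{-1/d}$-separated on the torus. Comparing volumes gives $b_{(\ell)}\ge c(\ell/N)^{1/d}$, and so $S_N\le Cs(N)$.

Now let $d\ge3$, and write $\nu(y)=\#\{1\le k<N:b_k\le y\}$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $b_k\ge ck^{-2/5}$ for all $k\ge1$. Then $\nu(y)=0$ for $y<cN^{-2/5}$.

By Schmidt (1964), for almost every $\alpha$, the number of the first $N$ points $k\alpha\bmod1$ in a box differs from $N$ times its volume by $O\{(\log N)^{d+2}\}$, uniformly over boxes. Hence $\nu(y)\le N\min\{1,(2y)^d\}+CN^{1/5}$, and
$$S_N=1+\int_0^\infty2y^{-3}\nu(y)\,dy\le CN+CN^{1/5}N^{4/5}\le CN.\qquad∎$$

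### A.5 Proof of Theorem 3

We write composition as juxtaposition, and constants may depend on $\Psi$. The next two lemmas adapt known ideas from dynamics: linearization (Sternberg, 1957), rigidity of commuting maps (Kopell, 1970), local flows obtained by rescaling (Nakai, 1994), non-expandable points (Deroin, Kleptsyn and Navas, 2009), and stability from expansion (Sullivan, 1985). We prove the forms that we need.

**Lemma 2.** *Under (P1), the identity is the only increasing $C^1$ diffeomorphism of $[0,1]$ that commutes with $\Psi_2$ and $\Psi_3$. If also $\log\Psi_3'(0)/\log\Psi_2'(0)$ is irrational, then (P2) holds.*

*Proof.* Choose $F\in\{\Psi_2,\Psi_2^{-1}\}$ with $\lambda=F'(0)<1$. Put $G=\Psi_3$ and $\mu=G'(0)$. On a small interval $[0,x_1]$, the iterates $F^k$ tend to zero geometrically, so $\sum_k\log\{F'(F^kx)/\lambda\}$ converges uniformly. Hence $\lambda^{-k}F^k$ converges in $C^1$ to a diffeomorphism $\Lambda:[0,x_1]\to[0,y_1]$ with $\Lambda F=\lambda\Lambda$. In the coordinate $y=\Lambda(x)$, the map $F$ is $y\mapsto\lambda y$.

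In this coordinate, a $C^1$ map $h$ that fixes zero and commutes near zero with $y\mapsto cy$, where $0<c<1$, is linear near zero. Indeed, $h(y)=c^{-k}h(c^ky)\to h'(0)y$.

*Commuting maps.* Let $g$ commute with $F$ and $G$. Near zero it is linear, with some slope $c$. If $c=1$, the right endpoint of the largest interval $[0,x]$ on which $g=\mathrm{id}$ is fixed by $F$ and $G$. By (P1) this endpoint is 1, so $g=\mathrm{id}$.

If $c\ne1$, we may assume $c<1$. The smallest positive fixed point of $g$ is fixed by $F$ and $G$, so it is 1. Thus $g^k(x)\to0$ for all $x<1$. Since $G$ commutes with $g$, it is linear near zero, and $FG=GF$ there. For large $k$,
$$g^kFG(x)=FGg^k(x)=GFg^k(x)=g^kGF(x).$$
Hence $FG=GF$ everywhere, contrary to (P1).

*Expansion.* Each endpoint is expanded by $F$ or $F^{-1}$. On $(0,1)$, let $u(x)=\sup_{w\in\Gamma}w'(x)\in[1,\infty]$. This function is lower semicontinuous and satisfies
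$$u(x)=u\{w(x)\}\,w'(x),\qquad w\in\Gamma.\tag{13}$$
We show that $u\equiv\infty$. Suppose not. The infimum of any orbit in $(0,1)$ is a common fixed point, and hence is zero. So $u$ is finite somewhere in $(0,x_1)$. The function $\psi=(u/\Lambda')\circ\Lambda^{-1}$ is lower semicontinuous and satisfies (13) in the coordinate $y$.

Let $c=\lambda^a\mu^b$ with integers $a,b$, and suppose $y,cy\in(0,y_1)$. In this coordinate, for large $k$, the map $w_k=F^{a-k}G^bF^k$ satisfies
$$w_k(y)=\lambda^{a-k}G^b(\lambda^ky)\to cy,\qquad w_k'(y)=\lambda^a(G^b)'(\lambda^ky)\to c.$$
Lower semicontinuity and (13) give $c\,\psi(cy)\le\psi(y)$. By the irrationality assumption, these numbers $c$ are dense in $(0,\infty)$. Using lower semicontinuity again, $z\psi(z)\le y\psi(y)$ for all $y,z\in(0,y_1)$. Thus $y\psi(y)$ is a finite constant.

It follows that $u$ is finite and continuous on $(0,x_1)$, and by (13) on all of $(0,1)$. Let $U$ be an antiderivative of $u$. By (13), $U\circ w-U$ is constant for each $w\in\Gamma$, so $UFG=UGF$. Since $U$ is strictly increasing, $FG=GF$, which is a contradiction. ∎

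**Lemma 3.** *Assume (P1)–(P2). Let $\mathcal G$ be a $C^2$-bounded set of increasing diffeomorphisms of $[0,1]$ whose derivatives are uniformly bounded away from zero. Then*
$$\|g-\mathrm{id}\|_\infty\le C\max_{j=2,3}\|g\Psi_j-\Psi_jg\|_\infty,\qquad g\in\mathcal G.$$

*Proof.* Denote the maximum by $\zeta$. Induction on word length gives $\|gw-wg\|_\infty\le C_w\zeta$ for each $w\in\Gamma$. By (P2) and compactness, there are $\gamma>0$, $\tau>1$ and a finite set $\Gamma_0\subset\Gamma$ such that, on every interval of length at most $\gamma$, some $w\in\Gamma_0$ has $w'\ge\tau$.

Suppose $\|g-\mathrm{id}\|_\infty\le\gamma$. Let $x$ attain this norm, and choose $w$ for the interval between $x$ and $g(x)$. Then
$$\tau\|g-\mathrm{id}\|_\infty\le|wg(x)-w(x)|\le|gw(x)-w(x)|+C\zeta\le\|g-\mathrm{id}\|_\infty+C\zeta,$$
which proves the claim in this case.

On the rest of $\mathcal G$, $\zeta$ is bounded away from zero. Otherwise the Arzelà–Ascoli theorem would give a $C^1$ diffeomorphism, different from the identity, that commutes with $\Psi_2$ and $\Psi_3$. This is excluded by Lemma 2. ∎

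*Proof of (a).* The second statement is in Lemma 2. The endpoint conditions in (P1) exclude further fixed points near 0 and 1 for all maps $C^1$-close to $\Psi_2$. Compactness then shows that (P1) is open. A finite cover shows that (P2) is open.

For density, approximate $\Psi_2$ by a polynomial diffeomorphism whose endpoint derivatives differ from 1. It has finitely many fixed points. Perturb $\Psi_3$ so that it moves the interior ones and makes the ratio of logarithms irrational. If the two maps commute, take $x$ with $\Psi_2(x)\ne x$ and perturb $\Psi_3$ near $x$, changing its value at $x$ but not at $\Psi_2(x)$. Now (P1) holds, and Lemma 2 gives (P2).

*Proof of (b).* Let tildes denote a second representation of the same curves. Taking sup norms gives $\tilde A_{ij}=A_{ij}$. Put $g_i=\tilde H_iH_i^{-1}$. Component 1 gives $\tilde Z_i=Z_ig_i^{-1}$. Component $j$ then gives $Z_ih=Z_i$, where $h=g_i^{-1}\tilde\Psi_jg_i\Psi_j^{-1}$.

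If $h\ne\mathrm{id}$, all points of some interval converge to one fixed point under iteration of $h$. By continuity, $Z_i$ would be constant on that interval. Hence $h=\mathrm{id}$, that is, $\tilde\Psi_j=g_i\Psi_jg_i^{-1}$ for every $i$. So $g_{i'}^{-1}g_i$ commutes with $\Psi_2$ and $\Psi_3$. By Lemma 2, all the $g_i$ coincide.

*Proof of (c).* Let $\delta=\max_{i,j}\|\hat X_{ij}-X_{ij}\|_\infty$. By the definition of the estimator,
$$\delta\le2\max_{i,j}\|\bar X_{ij}-X_{ij}\|_\infty+1/m.$$
The curves are bounded in $C^\beta$. The sup-norm bound for local polynomials (Tsybakov, 2009, Section 1.6) therefore gives $E\delta\le Ch_m^\beta$. Taking the maximum over $np\le pm$ curves changes only the constant in the Gaussian maximal inequality used there.

Put $g_i=\hat H_iH_i^{-1}$. Since $|\hat A_{ij}-A_{ij}|\le\delta$,
$$\|\hat Z_i\hat\Psi_jg_i-Z_i\Psi_j\|_\infty\le2K\delta.$$
Composing the case $j=1$ with $\Psi_j$ gives $\|\hat Z_ig_i\Psi_j-Z_i\Psi_j\|_\infty\le2K\delta$. As $|\hat Z_i'|\ge1/K$, it follows that
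$$\|\hat\Psi_j-g_i\Psi_jg_i^{-1}\|_\infty\le4K^2\delta\qquad\text{for every }i.$$
Thus $g=g_{i'}^{-1}g_i$ satisfies $\|g\Psi_j-\Psi_jg\|_\infty\le C\delta$. The definition of $\mathcal Q$ confines $g$ to a set of the kind in Lemma 3, so $\|g-\mathrm{id}\|_\infty\le C\delta$. Since $\hat H_{i'}^{-1}\hat H_i=H_{i'}^{-1}gH_i$, the upper bound follows.

For the lower bound, take $A_{ij}=1$, $Z_i=\mathrm{id}$, and $H_i=\mathrm{id}$ for $i\ne2$. Let $B$ be a smooth nonzero function supported in $(0,1)$. Compare $H_2=\mathrm{id}$ with
$$H_2(t)=t+\kappa h_m^\beta B(t/h_m-\ell),\qquad\ell=0,\dots,\lfloor1/h_m\rfloor-1.$$
For small $\kappa$, these parameters lie in $\mathcal Q(\Psi)$, and the maps $H_1^{-1}H_2$ are $c\kappa h_m^\beta$ apart in sup norm. Each Kullback–Leibler divergence from the case $H_2=\mathrm{id}$ is at most $C\kappa^2mh_m^{2\beta+1}=C\kappa^2\log m$. The logarithm of the number of alternatives is at least $c\log m$. For small $\kappa$, Fano's inequality gives the lower bound $ch_m^\beta$. ∎
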